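# When does the gap function of a Minty vector variational inequality determine the operator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the set-valued gap function of a Minty vector variational inequality with $m$ criteria determines its operator. We consider smooth strongly monotone operators on a convex body in $\mathbb R^n$, $n\ge2$, and identify a *visible set*, outside which no interior value of the operator is determined. For an open dense set of such operators, the values on the visible set are determined among continuous monotone operators and among Lipschitz operators if $m\ge n$, and among all continuous operators if $m\ge 2n$. Neither bound can be lowered, and genericity cannot be dropped.

**Keywords:** Minty vector variational inequality; gap function; coderivative; inverse problem

## 1 Introduction

Vector variational inequalities and their Minty counterparts go back to Giannessi [1, 2]. Let $F$ map a set $K\subset\mathbb R^n$ to the $m\times n$ matrices, and let $S\subset\mathbb R^m$ be an ordering cone. The Minty problem is encoded by the gap function
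$$N_F(x)=\operatorname{Max}_S\{F(z)(x-z)\mid z\in K\},$$
in the sense that $x$ is a solution exactly when $0\in N_F(x)$.

Set-valued gap functions were introduced by Chen et al. [3]. Their contingent derivatives were studied by Li et al. [4] and, for the Minty problem, by Meng and Li [5]. Xue and Zhang [6] then studied the coderivatives of $N_F$. By their Theorem 4.1(i), if $x$ is interior and the multiplier $y^*$ is strictly negative, an element of the regular coderivative at $(x,y)$ must equal $F(z)^*y^*$ for *every* $z$ with $y=F(z)(x-z)$. Thus a quantity computed from the gap function alone constrains every operator that produces it. This suggests reading the formula backwards and asking whether $N_F$ determines $F$.

We know of no earlier treatment of this question. For $m=1$, the gap function is a single slice of the Fitzpatrick function (see [7]), and it is the whole Fitzpatrick function that is known to determine a maximal monotone operator [8]. Work on inverse equilibrium and inverse multiobjective problems [9, 10] fits a model to observed solutions, which are different data.

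We answer the question for generic smooth strongly monotone operators on a convex body, with $n\ge2$. The visible set $V(F)$ is the closure of the set of interior points $z$ that are the only source of some efficient value at an interior $x$. No interior value of $F$ outside $V(F)$ is determined by $N_F$ (Proposition 3.1). On $V(F)$ there are two thresholds.

- If $m\ge n$, a generic $F$ is determined among continuous monotone operators and among Lipschitz operators (Theorem 4.2). If $m<n$, every $F$ can be changed smoothly in any open set without changing $N_F$ (Theorem 5.1).
- If $m\ge2n$, a generic $F$ is determined among all continuous operators, the class considered in [6] (Theorem 4.2). If $m<2n$, this fails for a nonempty open set of operators (Theorem 5.2).

For affine operators with $m\ge n+1$ we also give explicit conditions for uniqueness of the first kind (Theorem 4.3).

When $m\ge2n$, the coderivative at one point already locates $z$. For smaller $m$ we use the hypersurface dual to the graph of $N_F$. The operator is a ruling of this hypersurface, and we show that generically there is no second ruling. Testing linear spaces by their order of contact is a classical idea of projective differential geometry; see Landsberg [11].

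Section 2 fixes the setting. Section 3 studies coderivatives at visible points. Section 4 proves uniqueness, and Section 5 constructs different operators with the same gap function.

We write $X=\mathbb R^n$ and $Y=\mathbb R^m$, with Euclidean norms, and assume $n\ge2$. The adjoint of $L\in\mathcal L(X,Y)$ is $L^*$, and $\mathcal H^k$ is $k$-dimensional Hausdorff measure. A smooth map on $K$ is the restriction of a $C^\infty$ map on $X$.

## 2 Definitions and preliminaries

Let $K\subset X$ be compact and convex with nonempty interior. Let $S\subset Y$ be a closed convex pointed cone with nonempty interior, $S^+$ its dual cone, and $\Lambda=\operatorname{int}S^+$. For $\lambda\in\Lambda$ there is $c>0$, locally uniform in $\lambda$, such that
$$\langle\lambda,s\rangle\ge c\|s\|\qquad(s\in S).\tag{1}$$

An *operator* is a continuous map $F:K\to\mathcal L(X,Y)$. The Minty vector variational inequality asks for $x\in K$ such that $F(z)(z-x)\notin-S\setminus\{0\}$ for all $z\in K$. Following [6], for $x\in K$ we put
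$$G_F(x)=\{F(z)(x-z)\mid z\in K\},\qquad N_F(x)=\operatorname{Max}_SG_F(x),$$
$$M_F(x,y)=\{z\in K\mid F(z)(x-z)=y\},$$
where $\operatorname{Max}_SA=\{a\in A\mid A\cap(a+S)=\{a\}\}$.

Maximizing some $\lambda\in\Lambda$ over the compact sets $G_F(x)\cap(y+S)$ gives the domination property $G_F(x)-S=N_F(x)-S$. Also $\operatorname{Max}_S(A-S)=\operatorname{Max}_SA$. Hence, for any two operators $F$ and $H$,
$$N_F(x)\subset G_H(x)\subset G_F(x)-S\ \text{ for all }x\in K\quad\Longrightarrow\quad N_H=N_F.\tag{2}$$

**Definition 2.1** [12] A vector $v^*$ is a *regular normal* to a set $E$ at $v\in E$ if $\langle v^*,v'-v\rangle\le o(\|v'-v\|)$ as $v'\to v$ in $E$. We write $x^*\in\widehat D^*N_F(x,y)(y^*)$ if $(x^*,-y^*)$ is a regular normal to $\operatorname{gph}N_F$ at $(x,y)$.

**Definition 2.2** Put $F_\lambda(z)=F(z)^*\lambda$. The operator $F$ is *monotone* if $(F(z)-F(z'))(z-z')\in S$ for all $z,z'\in K$. For smooth $F$ put $B_\lambda(z)=\nabla F_\lambda(z)$. We denote by $\mathcal F$ the set of smooth *strongly monotone* operators, that is, those for which there is $\gamma>0$ with
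$$\langle B_\lambda(z)d,d\rangle\ge\gamma\|\lambda\|\|d\|^2\qquad(\lambda\in S^+,\ z\in K,\ d\in X).$$
We give $\mathcal F$ the $C^\infty$ topology.

Strong monotonicity survives $C^1$-small perturbations, and it makes $F_\lambda$ injective for $\lambda\in S^+\setminus\{0\}$.

For $F\in\mathcal F$ write $\Phi(x,z)=F(z)(x-z)$ and $J(x,z)=\nabla_z\Phi(x,z)$. Then
$$J(x,z)^*\lambda=B_\lambda(z)^*(x-z)-F_\lambda(z).$$
Thus, for $\lambda\in S^+\setminus\{0\}$,
$$J(x,z)^*\lambda=0\iff x=\xi(\lambda,z):=z+(B_\lambda(z)^*)^{-1}F_\lambda(z).\tag{3}$$
We shall also use the $m\times2n$ matrix
$$W(\lambda,z)=\big[F(z),\ J(\xi(\lambda,z),z)\big].$$

**Definition 2.3** The *visible set* $V(F)$ is the closure of the set of $z\in\operatorname{int}K$ such that $M_F(x,y)=\{z\}$ for some $x\in\operatorname{int}K$ and $y\in N_F(x)$.

## 3 Coderivatives at visible points

Fix $F\in\mathcal F$. Whenever a pair $(\lambda,z)$ is under discussion, we write
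$$x=\xi(\lambda,z),\qquad y=\Phi(x,z),\qquad p=F_\lambda(z),\qquad J=J(x,z).$$

**Definition 3.1** Let $\mathcal R$ be the set of pairs $(\lambda,z)\in\Lambda\times\operatorname{int}K$ such that $x\in\operatorname{int}K$ and

(a) $z$ is the only $\zeta\in K$ with $\Phi(x,\zeta)\in y+S$;

(b) the Hessian $Q$ of $\langle\lambda,\Phi(x,\cdot)\rangle$ at $z$ is negative definite on $\ker J$.

Let $R$ be the projection of $\mathcal R$ to $X$.

Condition (a) says that $y\in N_F(x)$ and $M_F(x,y)=\{z\}$. In particular $R\subset V(F)$. The last assertion of the next lemma is the form of [6, Theorem 4.1(i)] that we need; we prove it directly.

**Lemma 3.1** *The set $\mathcal R$ is open. If $(\lambda,z)\in\mathcal R$, then $-p\in\widehat D^*N_F(x,y)(-\lambda)$. If moreover $H$ is an operator with $N_H=N_F$, then $M_H(x,y)\ne\emptyset$, and every $w\in M_H(x,y)$ satisfies*
$$H_\lambda(w)=p,\qquad\langle p,w-z\rangle=0.\tag{4}$$

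*Proof* By (b) and Finsler's lemma, $Q-2\rho J^*J$ is negative definite for some $\rho>0$. For $(\lambda',z')$ near $(\lambda,z)$, with associated points $x',y'$, put
$$\psi(\zeta)=\langle\lambda',\Phi(x',\zeta)-y'\rangle-\rho\|\Phi(x',\zeta)-y'\|^2 .$$
Then $\psi(z')=0$ and $\nabla\psi(z')=0$. There is an open ball $U\subset K$ around $z$ such that, for all $(\lambda',z')$ sufficiently close to $(\lambda,z)$, the Hessian of $\psi$ is negative definite on $U$ and $\rho\|\Phi(x',\zeta)-y'\|\le c$ on $U$. Here $c$ is as in (1). In particular,
$$\psi<0\quad\text{on }U\setminus\{z'\}.\tag{5}$$

If $\zeta\in U$ and $s=\Phi(x',\zeta)-y'\in S$, then $\psi(\zeta)\ge c\|s\|-\rho\|s\|^2\ge0$, so $\zeta=z'$. On the compact set $K\setminus U$, the distance from $\Phi(x,\zeta)-y$ to $S$ has a positive lower bound, and this persists for nearby pairs. Thus (a) holds at $(\lambda',z')$. So does (b), because $\nabla^2\psi(z')$ is negative definite. Hence $\mathcal R$ is open.

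Let $E=\operatorname{gph}(N_F-S)=\operatorname{gph}(G_F-S)$, and let $(x_k,y_k)\to(x,y)$ in $E$. Write $y_k+s_k=\Phi(x_k,\zeta_k)$ with $s_k\in S$. By (a) and compactness, $\zeta_k\to z$ and $s_k\to0$. We have
$$\Phi(x,\zeta_k)-y=s_k+r_k,\qquad r_k:=y_k-y-F(\zeta_k)(x_k-x).$$
By (1) and (5), for large $k$,
$$c\|s_k\|+\langle\lambda,r_k\rangle\le2\rho\|s_k\|^2+2\rho\|r_k\|^2 .$$
Hence eventually $\langle\lambda,r_k\rangle\le2\rho\|r_k\|^2$. Since $F_\lambda(\zeta_k)\to p$, the vector $(-p,\lambda)$ is a regular normal at $(x,y)$ to $E$, and so to its subset $\operatorname{gph}N_F$.

Finally, let $N_H=N_F$. Then $y\in G_H(x)$ and $E=\operatorname{gph}(G_H-S)$. For $w\in M_H(x,y)$, the set $E$ contains $(x+d,y+H(w)d)$ for all small $d$. Therefore $H(w)^*\lambda=p$. Applying $\lambda$ to $H(w)(x-w)=F(z)(x-z)$ gives the second equality in (4). □

**Lemma 3.2** *For all $x\in K$ and $y\in N_F(x)$, the set $M_F(x,y)$ meets $\operatorname{cl}R\cup\partial K$. Consequently $V(F)=\operatorname{cl}R$.*

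*Proof* First let $x\in\operatorname{int}K$. Give $D=\{\mu\in S^+\mid\|\mu\|\le1\}$ normalized Lebesgue measure, and put
$$g_k(\eta)=-\int_De^{-k\langle\mu,\eta-y\rangle}\,d\mu .$$
Then $g_k\le0$, $g_k(y)=-1$, and $\nabla g_k$ takes its values in $\Lambda$. Let $(x_k,z_k)$ maximize
$$f_k(x',\zeta)=g_k(\Phi(x',\zeta))-k\|x'-x\|^2$$
on $K\times K$, and let $y_k=\Phi(x_k,z_k)$. The maximum is at least $-1$, so $x_k\to x$ and $g_k(y_k)\ge-1$.

Pass to a subsequence with $z_k\to z$. If $\Phi(x,z)\notin y+S$, there is $\varepsilon>0$ such that, for large $k$, we have $\langle\mu,y_k-y\rangle\le-\varepsilon$ on a fixed subset of $D$ of positive measure. This would give $g_k(y_k)\to-\infty$. Hence $\Phi(x,z)\in y+S$, and the efficiency of $y$ gives $z\in M_F(x,y)$.

Suppose that $z\in\operatorname{int}K$, and put $\lambda_k=\nabla g_k(y_k)$. We show that $(\lambda_k,z_k)\in\mathcal R$ for large $k$. The maximizer is then interior, so $J(x_k,z_k)^*\lambda_k=0$ and $x_k=\xi(\lambda_k,z_k)$.

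If $\Phi(x_k,\zeta)\in y_k+S$, then $\Phi(x_k,\zeta)=y_k$, since $g_k$ increases strictly along $S\setminus\{0\}$. So $(x_k,\zeta)$ is also a maximizer. Differentiating in $x'$ gives
$$F_{\lambda_k}(\zeta)=2k(x_k-x)=F_{\lambda_k}(z_k),$$
whence $\zeta=z_k$. This proves (a).

The Hessian $\mathcal Q$ of $f_k$ at $(x_k,z_k)$ is negative semidefinite. For $0\ne v\in\ker J(x_k,z_k)$,
$$\mathcal Q((0,v),(0,v))=Q(v,v),\qquad\mathcal Q((0,v),(v,0))=\langle B_{\lambda_k}(z_k)v,v\rangle>0 .$$
The Cauchy–Schwarz inequality for $-\mathcal Q$ forces $Q(v,v)<0$. This proves (b), so $z\in\operatorname{cl}R$.

Now let $x\in\partial K$ and $y=\Phi(x,\zeta)$. Take interior points $x_k\to x$. By domination and the first part, there are $z_k\in\operatorname{cl}R\cup\partial K$ with $\Phi(x_k,z_k)\in\Phi(x_k,\zeta)+S$. Any cluster point of $(z_k)$ lies in $M_F(x,y)$, because $y$ is efficient.

The last assertion follows from Definition 2.3 and the inclusion $R\subset V(F)$. □

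**Example 3.1** Suppose that $F_\lambda(z)=0$ with $\lambda\in\Lambda$ and $z\in\operatorname{int}K$. Then $x=z$, $y=0$, and $\langle\lambda,\Phi(z,\zeta)\rangle\le-\gamma\|\lambda\|\|\zeta-z\|^2$. Hence $(\lambda,z)\in\mathcal R$, and $V(F)$ contains a neighborhood of the solution $z$.

For instance, let $S=\mathbb R^m_+$ and let $F$ have rows $z-c_i$, where $K\subset\operatorname{int}\operatorname{conv}\{c_1,\dots,c_m\}$. Then $0$ is interior to the convex hull of the rows at every $z\in K$. So $V(F)=K$, and the same holds for all nearby operators in $\mathcal F$.

The next result shows that the restriction to $V(F)$ is unavoidable.

**Proposition 3.1** *If $z_0\in\operatorname{int}K\setminus V(F)$, there is $H\in\mathcal F$ with $N_H=N_F$ and $H(z_0)\ne F(z_0)$.*

*Proof* By Example 3.1, $F(z_0)\neq0$. Let $H=\tau F$, where $\tau:K\to(0,1]$ is smooth and $C^1$-close to $1$, equals $1$ on $V(F)\cup\partial K$, and has $\tau(z_0)<1$. Lemma 3.2 gives $N_F(x)\subset G_H(x)$. For $z'=z+(1-\tau(z))(x-z)\in K$, monotonicity gives
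$$\Phi(x,z')-H(z)(x-z)=\tau(z)(F(z')-F(z))(x-z)\in S .$$
Now apply (2). □

## 4 Operators determined by their gap functions

We begin with a first-order condition, which can hold only if $m\ge2n$.

**Theorem 4.1** *Let $F\in\mathcal F$, and suppose that $W$ has rank $2n$ on a dense subset of $\mathcal R$. Then every operator $H$ with $N_H=N_F$ equals $F$ on $V(F)$.*

*Proof* Take a pair $(\lambda,z)\in\mathcal R$ at which the rank is $2n$, and take $w\in M_H(x,y)$. If $\lambda'\in\ker J^*$ is close to $\lambda$, then $(\lambda',z)\in\mathcal R$, and by (3) this pair has the same $x$ and $y$. By (4), $\langle\lambda',F(z)(w-z)\rangle=0$ for all such $\lambda'$. Hence
$$F(z)(w-z)\in(\ker J^*)^\perp=\operatorname{range}J .$$
Since $W(\lambda,z)$ is injective, $w=z$, and (4) gives $H_\lambda(z)=F_\lambda(z)$. By continuity this equality holds on all of $\mathcal R$. Since $\mathcal R$ is open, $H=F$ on $R$, and hence on $V(F)$. □

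**Remark 4.1** By Lemma 3.1 and [6, Theorem 4.1(i)], at such a pair $z$ is the unique solution of the linear system
$$\langle x^*,x-z\rangle=\langle y^*,y\rangle\qquad\big(y^*\in-\Lambda,\ x^*\in\widehat D^*N_F(x,y)(y^*)\big).$$

For fewer criteria we need higher derivatives and a mild condition on $H$.

**Definition 4.1** An operator $H$ is *tame* if it is monotone or if $\mathcal H^{n+1}(\operatorname{gph}H)=0$.

The graph of an $\alpha$-Hölder operator has dimension at most $n/\alpha$. Such an operator is therefore tame if $\alpha>n/(n+1)$. In particular, Lipschitz operators are tame.

For $F\in\mathcal F$, the map $(\lambda,z)\mapsto(\lambda,F_\lambda(z))$ is a diffeomorphism of $\mathcal R$ onto an open set $\Omega\subset Y\times X$. Define a smooth function $h$ on $\Omega$ by
$$h(\lambda,F_\lambda(z))=\langle F_\lambda(z),z\rangle .$$
Its graph is the dual hypersurface mentioned in the introduction. For fixed $z$, both $F_\lambda(z)$ and the right side are linear in $\lambda$, so $F$ defines a ruling of it.

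**Lemma 4.1** *Let $F\in\mathcal F$, and let $H$ be tame with $N_H=N_F$. For almost every $(\lambda,z)\in\mathcal R$ and every $w\in M_H(x,y)$, with $L=H(w)$, the function*
$$\mu\mapsto\phi(\mu,w,L):=h(\mu,L^*\mu)-\langle L^*\mu,w\rangle$$
*vanishes to infinite order at $\mu=\lambda$.*

*Proof* Suppose first that $H$ is monotone. By (4), $(\lambda,L^*\lambda)\in\Omega$. Let $\mu$ be close to $\lambda$ and put $q=H_\mu(w)$, so that $(\mu,q)\in\Omega$. For small $t$, Lemma 3.1 provides $w_t\in K$ with
$$H_\mu(w_t)=(1+t)q,\qquad(1+t)\langle q,w_t\rangle=h(\mu,(1+t)q).$$
Monotonicity gives $t\langle q,w_t-w\rangle\ge0$. Letting $t\to0$ from both sides, we obtain $\langle q,w\rangle=h(\mu,q)$. Thus $\phi(\cdot,w,L)$ vanishes near $\lambda$.

Suppose next that $\Gamma=\operatorname{gph}H$ is $\mathcal H^{n+1}$-null. Regard $\phi$ as a smooth function of independent variables $(\mu,w,L)$ on the open set where $(\mu,L^*\mu)\in\Omega$. Let $\Sigma$ be the set where $\phi$ vanishes, but only to finite order in $\mu$. At each point of $\Sigma$ there are a multi-index $\alpha$ and an index $i$ with
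$$\partial_\mu^\alpha\phi=0,\qquad\partial_{\mu_i}\partial_\mu^\alpha\phi\ne0 .$$
So $\Sigma$ is covered by countably many hypersurfaces, on each of which one coordinate of $\mu$ is a smooth function of $(w,L)$ and the other $m-1$ coordinates.

We have $\mathcal H^{n+m}(\mathbb R^{m-1}\times\Gamma)=0$, because the product of a unit cube in $\mathbb R^{m-1}$ with a set of diameter at most $\delta\le1$ is covered by $O(\delta^{1-m})$ sets of diameter $O(\delta)$. Hence $\Sigma\cap(Y\times\Gamma)$ is $\mathcal H^{n+m}$-null. Its image under $(\mu,w,L)\mapsto(\mu,L^*\mu)$ is therefore Lebesgue null in $\Omega$.

Let $(\lambda,p)$ lie outside this image. By (4), $L^*\lambda=p$ and $\phi(\lambda,w,L)=0$. Since $(\lambda,w,L)\notin\Sigma$, the order of vanishing is infinite. □

Let $jF(z)=(F(z),\nabla F(z),\dots,\nabla^{n+2}F(z))$, and let $\mathcal J$ be the vector space of all such jets.

**Lemma 4.2** *There is a nonzero polynomial $P$ on $Y\times\mathcal J$, depending only on $n$ and $m$, with the following properties. Let $F\in\mathcal F$, $(\lambda,z)\in\mathcal R$ and $P(\lambda,jF(z))\ne0$.*

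(i) *If $L\in\mathcal L(X,Y)$ satisfies $L^*\lambda=p$, and all derivatives of $\mu\mapsto h(\mu,L^*\mu)$ of orders $2,\dots,n+2$ vanish at $\lambda$, then $L=F(z)$.*

(ii) *If $m\ge n$, then $F(z)$ is injective. If $m\ge2n$, then $W(\lambda,z)$ has rank $2n$.*

*Proof* Fix a basis vector $e$ of $Y$ and let $q\in X$. Define a curve $z(t)$, with $z(0)=z$, by
$$F_\lambda(z(t))+tF_e(z(t))=p+tq .$$
Then $h(\lambda+te,p+tq)=\langle p+tq,z(t)\rangle$. Put $B=B_\lambda(z)$, $u=(B^*)^{-1}p$, and
$$v=z'(0)=B^{-1}(q-F_e(z)).$$
Differentiating $k\ge2$ times gives, by induction,
$$z^{(k)}(0)=-B^{-1}\nabla^kF_\lambda(z)[v,\dots,v]+\cdots,$$
where the omitted terms depend only on $\lambda$, $q$ and the derivatives of $F$ of order less than $k$. So the $k$th derivative of $h(\lambda+te,p+tq)$ at $t=0$ is
$$c_k=\langle p,z^{(k)}(0)\rangle+k\langle q,z^{(k-1)}(0)\rangle=-\big\langle\lambda,\nabla^kF(z)[v,\dots,v]\,u\big\rangle+\cdots,\tag{6}$$
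with omitted terms of the same kind. Each $c_k$ is a universal rational function of $(\lambda,j,q)\in Y\times\mathcal J\times X$, defined wherever $\det B\neq0$.

Consider the open semialgebraic set where $\det B\ne0$, $p\ne0$ and $v\ne0$. There $\lambda$, $u$ and $v$ are nonzero, so the displayed term in (6) is a nonzero linear form in $\nabla^kF(z)$. By this triangular structure, the $n+1$ functions $c_2,\dots,c_{n+2}$ have independent differentials. Their common zero set thus has codimension $n+1$, or is empty.

Since $q$ has only $n$ coordinates, the projection of this zero set to $Y\times\mathcal J$ has positive codimension, and it lies in the zero set of a nonzero polynomial $P_e$. Here we use that projection does not raise the dimension of a semialgebraic set and that Zariski closure preserves it [13, Section 2.8].

Suppose that $L\ne F(z)$ satisfies the hypotheses of (i). Then $q=L^*e\neq F_e(z)$ for some basis vector $e$. For this $q$ we have $v\ne0$ and $c_2=\dots=c_{n+2}=0$. Thus (i) holds whenever $P$ is a multiple of $\|p\|^2\prod_eP_e$.

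If $m\ge n$, we include an $n\times n$ minor of $F(z)$ as a further factor. If $m\ge2n$, note that $W$ is column equivalent to the matrix with rows $(F_{e_i}(z),B_{e_i}(z)^*u)$, whose entries are rational on $Y\times\mathcal J$. Take $\lambda=e_1$, $B_{e_1}=I$ and $F_{e_1}\neq0$. The first row is then nonzero, and the others can be prescribed freely. So some minor of order $2n$ is a nonzero rational function, and we include its numerator as a factor. □

**Definition 4.2** An operator $F\in\mathcal F$ is *generic* if $P(\lambda,jF(z))\ne0$ on a dense subset of $Y\times K$.

**Theorem 4.2** *The generic operators contain an open dense subset of $\mathcal F$. For each $d\ge n+2$, they include all polynomial members of $\mathcal F$ of degree at most $d$ outside a proper algebraic set of coefficients.*

*Let $F$ be generic, and let $H$ be an operator with $N_H=N_F$.*

(i) *If $H$ is tame, then for each $z\in V(F)$ there is $w\in K$ with $H(w)=F(z)$ and $w-z\in\ker F(z)$.*

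(ii) *If $H$ is tame and $m\ge n$, then $H=F$ on $V(F)$.*

(iii) *If $m\ge2n$, then $H=F$ on $V(F)$, whether or not $H$ is tame.*

*Proof* Choose $\lambda_0$ with $P(\lambda_0,\cdot)\not\equiv0$, and put $g_F(z)=P(\lambda_0,jF(z))$. If the zero set of $g_F$ has empty interior, then $F$ is generic.

Polynomials of degree at most $d$ realize every jet, so among them the condition $g_F\equiv0$ defines a proper algebraic set. For any other polynomial $F$, some partial derivative of $g_F$, possibly of order zero, is a nonzero constant. For all operators $C^\infty$-close to $F$, the corresponding derivative has no zero on $K$, so these operators are generic. Since polynomials are $C^\infty$-dense, the first two assertions follow.

Let $F$ be generic and $H$ tame. The pairs in $\mathcal R$ at which $P\neq0$ form an open dense set. So the pairs at which, in addition, the conclusion of Lemma 4.1 holds are dense in $\mathcal R$. At such a pair take $w\in M_H(x,y)$. By (4) and Lemma 4.2(i), $H(w)=F(z)$. Hence $F(z)(x-w)=y=F(z)(x-z)$.

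This proves (i) for a dense set of $z\in V(F)$, and compactness of $K$ gives it for all. If $m\ge n$, then $F(z)$ is injective at these pairs, so $w=z$. Now (ii) follows by continuity. Finally, (iii) follows from Lemma 4.2(ii) and Theorem 4.1. □

**Remark 4.2** A nonempty visible set has interior points. So if $V(F)\ne\emptyset$ and both operators in (ii) are real analytic, they agree on all of $K$.

The polynomial $P$ may vanish on all affine jets, so we treat affine operators separately.

**Theorem 4.3** *Let $F\in\mathcal F$ be affine, with $F_\mu(z)=A_\mu z+b_\mu$. Assume that*

(a) *the polynomial $\delta(\mu)=\det A_\mu$ is irreducible over $\mathbb R$;*

(b) *$F(z)$ is injective for some $z$;*

(c) *for some $u\in X$, the linear map $\mu\mapsto(A_\mu^*u,\langle b_\mu,u\rangle)$ is onto $\mathbb R^{n+1}$.*

*Then every tame $H$ with $N_H=N_F$ equals $F$ on $V(F)$. If $m\ge n+1$, these assumptions hold outside a proper algebraic set of coefficients.*

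*Proof* Here $h(\mu,q)=\langle q,A_\mu^{-1}(q-b_\mu)\rangle$ is rational. Take $(\lambda,z)$, $w$ and $L$ as in Lemma 4.1. Put $q_\mu=L^*\mu$, and let $C_\mu$ be the adjugate of $A_\mu$. A rational function that vanishes to infinite order at a point is zero, so
$$\langle q_\mu,C_\mu(q_\mu-b_\mu)\rangle=\delta(\mu)\langle q_\mu,w\rangle\qquad(\mu\in Y).\tag{7}$$

Over the fraction field of the domain $\mathbb R[\mu]/(\delta)$, the matrix $A_\mu$ is singular, so $C_\mu$ has rank at most one. By (7), one of the vectors $C_\mu(q_\mu-b_\mu)$ and $C_\mu^*q_\mu$ is then zero modulo $\delta$. Its entries are homogeneous of degree $n$, so they are constant multiples of $\delta$. There are two cases.

In the first case, $q_\mu=A_\mu z'+b_\mu$ for a fixed $z'$. Taking $\mu=\lambda$ gives $z'=z$, so $L=F(z)$.

In the second case, $q_\mu=A_\mu^*u$ for a fixed $u$, necessarily $u=(A_\lambda^*)^{-1}F_\lambda(z)$. Then (7) becomes
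$$\langle A_\mu^*u,w-u\rangle+\langle b_\mu,u\rangle=0\qquad(\mu\in Y).$$
So $u$ lies in the proper algebraic set where the map in (c) is not onto. For each $\lambda$, the map $z\mapsto u$ is an affine bijection. Hence the second case occurs only for a null set of pairs.

By (b), $F(z)$ is injective for almost every $z$. Thus for almost every pair we have $H(w)=F(z)$ and, as before, $w=z$. Continuity gives $H=F$ on $V(F)$.

If $m\ge n+1$, conditions (b) and (c) follow from the nonvanishing of suitable minors. The forms of degree $n$ that are reducible over $\mathbb C$, together with $0$, form an algebraic set. This set does not contain every $\det A_\mu$. Indeed $m\ge3$, and we may place $\mu_1$ on the diagonal, $\mu_2$ on the superdiagonal, $\mu_3$ in the lower left corner, and zeros elsewhere. The determinant is the irreducible form $\mu_1^n\pm\mu_2^{n-1}\mu_3$. □

## 5 Operators with a common gap function

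We now show that neither bound in Theorem 4.2 can be lowered. The first construction realizes the ambiguity allowed by Theorem 4.2(i).

**Theorem 5.1** *Let $m<n$ and $F\in\mathcal F$, and let $U\subset\operatorname{int}K$ be nonempty and open. There is $H\in\mathcal F$, different from $F$ but equal to it outside $U$, such that $G_H=G_F$ and hence $N_H=N_F$.*

*Proof* Choose a ball in $U$ on which $F$ has constant rank. Since $m<n$, there is a nonzero smooth vector field $v$, supported in this ball, with $F(z)v(z)=0$. For small $\varepsilon>0$, the map $\varphi=\mathrm{id}+\varepsilon v$ is a diffeomorphism of $K$, and $H=F\circ\varphi^{-1}$ belongs to $\mathcal F$. We have
$$H(\varphi(z))(x-\varphi(z))=F(z)(x-z),$$
so $G_H=G_F$. Since the map $z\mapsto F(z)$ is injective, $H\ne F$. □

The second construction tilts each affine map $x\mapsto F(z)(x-z)$ about each point where it is efficient. A space-filling curve then collects the tilted maps into a single operator.

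**Theorem 5.2** *Let $m<2n$. There is a nonempty open set $\mathcal U\subset\mathcal F$ such that every $F\in\mathcal U$ admits a continuous operator $H$ with $N_H=N_F$ and $H\ne F$ at some point of $V(F)$.*

*Proof* *Step 1: the set $\mathcal U$.* We may assume that $0\in\operatorname{int}K$ and $e_1\in\operatorname{int}S$. Then $\Delta=\{\lambda\in S^+\mid\lambda_1=1\}$ is a compact convex base of $S^+$. Let $a_0=(1,\dots,1)/\sqrt n$, and choose $z_0\perp a_0$ with $z_0\ne0$ and $2z_0\in\operatorname{int}K$.

The linear forms on $X\times X$ that vanish at $(a_0,-z_0)$ form a space of dimension $2n-1\ge m$. In this space choose independent forms
$$\ell_1(a,b)=\langle z_0,a\rangle,\qquad\ell_i(a,b)=\langle\alpha_i,a\rangle+\langle\beta_i,b\rangle\quad(2\le i\le m).$$
Choose affine maps $f_i:X\to X$ with $f_i(z_0)=\alpha_i$ and $(\nabla f_i)^*z_0=\alpha_i+\beta_i$. Let $F^\varepsilon$ have rows $z,\varepsilon f_2(z),\dots,\varepsilon f_m(z)$.

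As $\varepsilon\downarrow0$, we have $B_\lambda\to I$ and $\xi(\lambda,z_0)\to2z_0$, uniformly in $\lambda\in\Delta$. After rows $2,\dots,m$ are divided by $\varepsilon$, the rows of $W(\lambda,z_0)$ tend to $\ell_1,\dots,\ell_m$. So $W(\lambda,z_0)$ has rank $m$ for small $\varepsilon$, and the orthogonal projection of $(a_0,-z_0)$ onto its kernel tends to $(a_0,-z_0)$.

Fix a small $\varepsilon$, and let $\mathcal U$ be a small open $C^2$-neighborhood of $F^\varepsilon$ in $\mathcal F$. Let $F\in\mathcal U$. Project $(a_0,-z_0)$ orthogonally onto $\ker W(\lambda,z)$, and rescale so that the first component has norm one. This gives smooth maps $a(\lambda,z)$ and $b(\lambda,z)$ near $\Delta\times U_0$, for some closed ball $U_0\subset\operatorname{int}K$ centered at $z_0$. On $\Delta\times U_0$ we have $x\in\operatorname{int}K$ and, for some $\kappa>0$,
$$F(z)a+Jb=0,\qquad\|a\|=1,\qquad\min_ia_i\ge\kappa,\tag{8}$$
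$$\|b-(z-x)\|<\tfrac14\|z-x\|,\qquad\|B_\lambda(z)-I\|<\tfrac14 .\tag{9}$$
The Hessian of $\langle\lambda,\Phi(x,\cdot)\rangle$ is close to $-2I$ throughout $K$, so $z$ is the unique maximizer of this function. Hence $(\Delta\cap\Lambda)\times U_0\subset\mathcal R$, and $U_0\subset V(F)$.

*Step 2: tilting.* For $(\lambda,z)\in\Delta\times U_0$ and $0\le t\le t_0$, put
$$w=z+ta,\qquad T=I+\frac{(b-(w-x))(w-x)^*}{\|w-x\|^2},\qquad L(\lambda,z,t)=F(z)+tJT .$$
By (9), for small $t_0$ these are well defined and $\|T-I\|\le1/4$. Since $T(w-x)=b$, (8) gives
$$L(\lambda,z,t)(x-w)=y-t(F(z)a+Jb)=y.\tag{10}$$

We claim that, for small $t_0$,
$$L(\lambda,z,t)(x'-w)\in G_F(x')-S\qquad(x'\in K).\tag{11}$$
Put $d=x'-x$ and $\zeta=z+tTd$. Then $\zeta\in K$ if $t_0$ is small. By (10) and Taylor's formula,
$$\Phi(x',\zeta)=\Phi(x,\zeta)+F(\zeta)d=L(\lambda,z,t)(x'-w)+t\,(\nabla F(z)[Td])d+O(t^2\|d\|^2),$$
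with a uniform constant. For every $\mu\in\Delta$, (9) gives
$$\langle\mu,(\nabla F(z)[Td])d\rangle=\langle B_\mu(z)Td,d\rangle\ge\tfrac7{16}\|d\|^2 .$$
Hence $\Phi(x',\zeta)-L(\lambda,z,t)(x'-w)\in S$ for small $t_0$, which proves (11).

Decrease $t_0$ once more. By the contraction principle, for $w$ in the concentric ball of half the radius of $U_0$, the equation $z=w-ta(\lambda,z)$ has a unique solution $z\in U_0$. This solution is continuous in $(\lambda,w,t)$. Put $\widetilde L(\lambda,w,t)=L(\lambda,z,t)$. Then $\widetilde L$ is continuous and $\widetilde L(\lambda,w,0)=F(w)$.

*Step 3: the operator $H$.* Let $U=z_0+(-r,r)^n$ be a cube in the smaller ball, with $r\le t_0$, and put $\sigma(w)=\operatorname{dist}(w,\partial U)$. Take a continuous $1$-periodic surjection
$$\pi=(\pi_1,\pi_2):\mathbb R\to\Delta\times\operatorname{cl}U ,$$
for example a periodic Peano curve followed by the projection onto this convex set. For $w\in U$ put
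$$\theta(w)=\frac{9r}{2\kappa}\sum_{i=1}^n\left(\frac1{r-(w-z_0)_i}-\frac1{r+(w-z_0)_i}\right),$$
$$H(w)=\widetilde L\Big(\pi_1(\theta(w)),\ w,\ \min\{\|w-\pi_2(\theta(w))\|,\ \sigma(w)\}\Big).$$
Put $H=F$ outside $U$. The last argument of $\widetilde L$ tends to zero at $\partial U$, so $H$ is continuous, by the uniform continuity of $\widetilde L$. By (11), $G_H(x')\subset G_F(x')-S$ for all $x'\in K$.

Fix $(\lambda,z)\in\Delta\times U$, and consider $w=z+ta(\lambda,z)$ for $0\le t\le\sigma(z)/2$. On this segment, $t\le\sigma(w)\le\frac32\sigma(z)$. By (8),
$$\frac{d}{dt}\theta(w)\ge\frac{9r}{2\sigma(w)^2}\ge\frac{2r}{\sigma(z)^2}.$$
So $\theta$ increases along the segment by at least $r/\sigma(z)\ge1$. Hence $\pi(\theta(w))=(\lambda,z)$ for some $t>0$ in this range. For this $t$ we have $H(w)=L(\lambda,z,t)$, and (10) gives
$$w\in U\setminus\{z\},\qquad H(w)(x-w)=\Phi(x,z),\quad\text{where }x=\xi(\lambda,z).\tag{12}$$

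Now let $x\in K$ and $y=\Phi(x,z)\in N_F(x)$ be arbitrary. If $z\notin U$, then $y\in G_H(x)$. If $z\in U$, efficiency implies that the range of $J(x,z)$ misses $\operatorname{int}S$. By separation, $J(x,z)^*\lambda=0$ for some $\lambda\in\Delta$. Then $x=\xi(\lambda,z)$, and (12) again gives $y\in G_H(x)$. By (2), $N_H=N_F$.

Finally, apply (12) with $\lambda\in\Delta\cap\Lambda$. Then $M_F(x,y)=\{z\}$, whereas $w\in M_H(x,y)$ and $w\ne z$. Hence $H(w)\ne F(w)$, and $w\in U\subset V(F)$. □

If $m\ge n$ and $F\in\mathcal U$ is generic, Theorem 4.2 shows that this $H$ is neither monotone nor Hölder with exponent above $n/(n+1)$. We do not claim that this exponent is optimal.

The last example shows that no number of criteria makes genericity unnecessary.

**Example 5.1** Let $m\ge n+1$, and let $F$ have rows $z-c_i$ as in Example 3.1, so that $V(F)=K$. Let $T\not\equiv0$ be a smooth, $C^1$-small field of skew-symmetric matrices with compact support in $\operatorname{int}K$. Let $H\in\mathcal F$ have rows $(I-T(w))^{-1}(w-c_i)$. Since the vectors $w-c_i$ span $X$, we have $H\ne F$.

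Fix $x\in K$, and put $u=(I+T(w))^{-1}(x-w)$ and $z=x-u$. The map $w\mapsto z$ is $C^1$-close to the identity and equals it near $\partial K$, so it is a diffeomorphism of $K$. Since $z-w=T(w)u$ is orthogonal to $u$,
$$\big\langle(I-T(w))^{-1}(w-c_i),\,x-w\big\rangle=\langle w-c_i,u\rangle=\langle z-c_i,x-z\rangle .$$
Thus $G_H=G_F$ and $N_H=N_F$, although both operators are smooth and strongly monotone and every point is visible.

## References

1. Giannessi, F: Theorems of alternative, quadratic programs and complementarity problems. In: Variational Inequalities and Complementarity Problems, pp. 151–186. Wiley, New York (1980)
2. Giannessi, F: On Minty variational principle. In: New Trends in Mathematical Programming, pp. 93–99. Kluwer, Dordrecht (1998)
3. Chen, GY, Goh, CJ, Yang, XQ: On gap functions for vector variational inequalities. In: Vector Variational Inequalities and Vector Equilibria, pp. 55–72. Kluwer, Dordrecht (2000)
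4. Li, SJ, Yan, H, Chen, GY: Differential and sensitivity properties of gap functions for vector variational inequalities. Math. Methods Oper. Res. 57, 377–391 (2003)
5. Meng, KW, Li, SJ: Differential and sensitivity properties of gap functions for Minty vector variational inequalities. J. Math. Anal. Appl. 337, 386–398 (2008)
6. Xue, X, Zhang, Y: Coderivatives of gap function for Minty vector variational inequality. J. Inequal. Appl. (2015)
7. Borwein, JM, Dutta, J: Maximal monotone inclusions and Fitzpatrick functions. J. Optim. Theory Appl. 171, 757–784 (2016)
8. Fitzpatrick, S: Representing monotone operators by convex functions. Proc. Centre Math. Anal. Austral. Nat. Univ. 20, 59–65 (1988)
9. Bertsimas, D, Gupta, V, Paschalidis, IC: Data-driven estimation in equilibrium using inverse optimization. Math. Program. 153, 595–633 (2015)
10. Gebken, B, Peitz, S: Inverse multiobjective optimization: inferring decision criteria from data. J. Glob. Optim. 80, 3–29 (2021)
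11. Landsberg, JM: Is a linear space contained in a variety? On the number of derivatives needed to tell. arXiv:alg-geom/9612019
12. Mordukhovich, BS: Variational Analysis and Generalized Differentiation I. Springer, Berlin (2006)
13. Bochnak, J, Coste, M, Roy, M-F: Real Algebraic Geometry. Springer, Berlin (1998)
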